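\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\etal}{\emph{et al.}}
\newcommand{\nir}{\operatorname{NIR}}
\newcommand{\eps}{\varepsilon}

\title{Inequality and Outliers in Network Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Nash Inequality Ratio} (NIR) of Johnson and D'Souza compares the highest and the lowest cost in an equilibrium. For the game of Fabrikant \etal\ with a constant edge price $\alpha\ge1$, they bound it by $\max\{2,(1+\alpha)/2\}$ as the number of agents $n$ grows. We show that the term $(1+\alpha)/2$ is due to a single agent: if $1\le\alpha\le\sqrt n$, then in every Nash equilibrium all agents but at most one pay at most $2+(\alpha-1)/(n-1)$ times the lowest cost. This factor is exact, and the range of $\alpha$ is asymptotically best possible up to a factor of $\sqrt3$. For $\sqrt n\ll\alpha\ll n$ we obtain the factor $(1+o(1))\alpha^2/(2n)$, which is tight for integer $\alpha$. For the bounded budget game we replace their bound of $2$ by the exact NIR for every vector of positive budgets. If zero budgets are allowed, the worst ratio in a connected equilibrium is $\log_2n-\log_2\log_2n+O(1)$.
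\end{abstract}

\section{Introduction}
\label{sec:intro}
A Nash equilibrium leaves no agent with a reason to change strategy, but it need not treat the agents alike. Even when they have identical options, some may end up paying far more than others. Johnson and D'Souza \cite{JD} proposed to measure this effect by the \emph{Nash Inequality Ratio (NIR)}, the largest factor that can separate two costs in the same equilibrium.

They studied two games in which $n$ agents build a network and each pays the sum of its distances to the others. In the {\sc Undirected Connections} (UC) game of Fabrikant \etal\ \cite{Fab}, an agent also pays $\alpha$ for each edge it builds. In the {\sc Undirected Bounded Budget Connections} (UBBC) game of Ehsani \etal\ \cite{Ehsani}, edges are free but agent $i$ may build at most $k_i$ of them. The main results of \cite{JD} are the bound $\max\{2,(1+\alpha)/2\}$ for the UC game, for constant $\alpha\ge1$ and $n\to\infty$, and the bound $2$ for the UBBC game with positive budgets.

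As Johnson and D'Souza point out, the NIR says little about how costs are distributed. In particular, their bound does not say how many agents can pay on the order of $\alpha$ times the lowest cost. To answer this, we study the worst ratio $\nir_r$ between the $r$-th highest cost and the lowest cost. The NIR is the case $r=1$.

Our main result (Theorem~\ref{thm:uc} in Section~\ref{sec:upper}) is that in the UC game
\[
\nir_r=2+\frac{\alpha-1}{n-1}\qquad\text{whenever }1\le\alpha\le\sqrt n\text{ and }2\le r\le n-1 .
\]
So in this range, once one agent is set aside, the bound of \cite{JD} improves from $\max\{2,(1+\alpha)/2\}$ to $2+o(1)$. The behavior changes at prices of order $\sqrt n$. For $\sqrt n\ll\alpha\ll n$ we prove $\nir_2\le(1+o(1))\alpha^2/(2n)$, with equality for integer $\alpha$. For $\alpha\ge n$ and $3\le r=o(n)$ we prove $\nir_r=(1+o(1))\alpha/(2r)$.

For the UBBC game (Theorem~\ref{thm:ubbc}) we determine the NIR exactly for every vector of positive budgets. With a common budget $k$ it equals $2-k/(n-1)$. Positivity matters: if some budgets may be zero, the worst ratio in a connected equilibrium is $\log_2n-\log_2\log_2n+O(1)$.

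Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs the equilibria that match them. Section~\ref{sec:con} lists the cases that remain open. Two longer arguments appear in Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}
We first define the ratios (Section~\ref{sec:prelim:nir}), and then the games and the notation that they share (Section~\ref{sec:prelim:games}).

\subsection{Nash Inequality Ratio}
\label{sec:prelim:nir}
Cost ratios within an equilibrium have been considered in several network games. Before \cite{JD}, Laoutaris \etal\ \cite{Laoutaris} proved a fairness bound of this kind for a directed game with uniform budgets. Bil\`o \etal\ \cite{Bilo} later studied such a ratio in a cost-sharing game on trees. For the UC and UBBC games, the bounds of \cite{JD} are the best that we know of.

Let $N=\{1,\dots,n\}$ be the set of agents, with $n\ge4$ throughout. A joint strategy $s$ is a (pure) Nash equilibrium if no agent $i$ can lower its cost $c_i(s)$ by changing only $s_i$. List the costs as $c_{(1)}(s)\ge\dots\ge c_{(n)}(s)$ and define
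\[
\nir_r=\max_{s}\frac{c_{(r)}(s)}{c_{(n)}(s)},\qquad \nir=\nir_1,
\]
where $s$ ranges over the Nash equilibria with finite costs. We omit $s$ when it is clear, and $\mu$ denotes a fixed agent of minimum cost. In asymptotic statements $n\to\infty$, the parameters $\alpha$ and $r$ may depend on $n$, and $x\ll y$ means $x=o(y)$.

\subsection{Network Formation Games}
\label{sec:prelim:games}
In both games, agent $i$ chooses $s_i\subseteq N\setminus\{i\}$ and \emph{buys}, or \emph{owns}, an edge to each member of $s_i$. These edges form an undirected network $G$. We write $\ell(i,j)$ for distance in $G$ and $d_i=\sum_j\ell(i,j)$ for the \emph{usage cost} of $i$. Costs are finite exactly when $G$ is connected, so ``equilibrium'' will always mean a connected Nash equilibrium. The set of neighbors of $v$ is $\Gamma(v)$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. A \emph{leaf} is an agent of degree one.

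\begin{fact}
\label{fact:basic}
For distinct agents $u,w$ of a connected network,
\[
d_u\ge2(n-1)-\deg u\qquad\text{and}\qquad d_w\le d_u+\ell(u,w)\,(n-1-\deg w).
\]
\end{fact}

\begin{proof}
Non-neighbors are at distance at least $2$, which gives the first inequality. For the second, write $d_w-d_u=\sum_{x\ne u,w}(\ell(w,x)-\ell(u,x))$. A term is at most $0$ if $x\in\Gamma(w)$ and at most $\ell(u,w)$ otherwise.
\end{proof}

Unless stated otherwise, $G$ is rooted at $\mu$. The \emph{level} of $u$ is $\ell(\mu,u)$, and a \emph{parent} of $u$ is a neighbor whose level is smaller by one. If $v$ is the only parent of $u$, we call $u$ a \emph{dependent} of $v$.

\begin{fact}
\label{fact:rewire}
Let $v\ne\mu$, and let $G'$ differ from $G$ only in edges at $v$. If $v$ is adjacent in $G'$ to $\mu$ and to all of its dependents in $G$, then no agent is farther from $\mu$ in $G'$ than in $G$.
\end{fact}

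\begin{proof}
The claim holds for $\mu$ and $v$. Every other agent keeps an edge to one of its parents, so the claim follows by induction on the level.
\end{proof}

Equilibria of both games can have unbounded diameter, as Alimi \etal\ \cite{Alimi} recently showed. Our general bounds therefore cannot assume that there are few levels.

\subsubsection{The Undirected Connections Game}
Here $c_i=\alpha|s_i|+d_i$. In equilibrium no edge is bought by both endpoints. For $\alpha<1$ every equilibrium network is complete and the NIR is $1+\alpha$ \cite{Fab,JD}, so we assume $\alpha\ge1$.

It is convenient to split the cost of an agent $v$ by destination. The \emph{charge} of $u\ne v$ is $\alpha+1$ if $u\in s_v$, and $\ell(v,u)$ otherwise. The charges sum to $c_v$. Whatever $v$ plays, the charge of $u$ is at least $2$ unless $u$ buys an edge to $v$.

\subsubsection{The Undirected Bounded Budget Connections Game}
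Here $c_i=d_i$, and strategies must satisfy $|s_i|\le k_i$ for given integer budgets $k_i\le n-1$.\footnote{This is the convention of \cite{JD}. In \cite{Ehsani} an agent must buy exactly $k_i$ edges, even if it is already adjacent to everyone.} Budgets are positive in \cite{JD} and may be zero in \cite{Ehsani}.

\begin{fact}
\label{fact:spend}
In a UBBC equilibrium, an agent $i$ that has a non-neighbor buys $k_i$ edges, none of which is also bought by its other endpoint.
\end{fact}

Otherwise $i$ could add an edge to a non-neighbor without removing any edge from $G$.

\section{NIR Upper Bounds}
\label{sec:upper}
We state our two theorems in full and prove their upper bounds, for the UC game in Section~\ref{sec:upper:uc} and for the UBBC game in Section~\ref{sec:upper:ubbc}. The lower bounds follow in Section~\ref{sec:lower}.

\subsection{The Undirected Connections Game}
\label{sec:upper:uc}

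\begin{theorem}
\label{thm:uc}
Consider the UC game with $\alpha\ge1$, and let $2\le r\le n-1$.
\begin{enumerate}
\item $\displaystyle\nir=\max\Bigl\{2+\frac{\alpha-1}{n-1},\ \frac{(1+\alpha)(n-1)}{2n-3}\Bigr\}$.

\item In every equilibrium, at most one agent has a cost greater than
\[
2c_\mu+\max\{\alpha-1,\ \alpha^2-n+1\}.
\]
If $\alpha^2-\alpha+2\le n$, and in particular if $\alpha\le\sqrt n$, then $\nir_r=2+\frac{\alpha-1}{n-1}$.

\item If $\sqrt n\ll\alpha\ll n$, then $\nir_r\le(1+o(1))\frac{\alpha^2}{2n}$. Equality holds if $\alpha$ is an integer and $r=o(n/\alpha)$.

\item If $\alpha\ge n$ and $3\le r=o(n)$, then $\nir_r=(1+o(1))\frac{\alpha}{2r}$.
\end{enumerate}
\end{theorem}

Parts 2 and 3 are the main contribution. Part~1 is close to \cite{JD}, where both ratios are computed for stars and stars are stated to be extremal for constant $\alpha$. We derive it for all $\alpha$ together with Part~4.

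Fix an equilibrium. For $v\ne\mu$, let $P_v$ be the set of dependents of $v$ that belong to $s_v$. These sets are pairwise disjoint, and their members have level at least $2$. In the \emph{root deviation}, $v$ buys edges only to $P_v$ and to $\mu$, omitting the latter if $\mu$ already buys it. By Fact~\ref{fact:rewire}, each agent $u$ is then within distance $\ell(\mu,u)+1$ of $v$. This deviation is due to Albers \etal\ \cite{Albers}, and inequality~\eqref{eq:root} below is a form of \cite[Lemma~4]{JD}.

\begin{lemma}
\label{lem:rank}
For $1\le r\le n-1$ we have $\nir_r\le\max\{f_r(0),f_r(\lfloor(n-2)/r\rfloor)\}$, where
\[
f_r(p)=1+\frac{n+(\alpha-2)(p+1)}{n-1+rp}.
\]
\end{lemma}

\begin{proof}
After the root deviation of $v$, the charge of $\mu$ is at most $\ell(\mu,v)+\alpha$. The charge of $u\in P_v$ is $\alpha+1\le\ell(\mu,u)+\alpha-1$, and that of any other $u$ is at most $\ell(\mu,u)+1$. The deviation is not profitable, so
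\begin{equation}
\label{eq:root}
c_v\le d_\mu+n+(\alpha-2)(|P_v|+1).
\end{equation}
Among the $r$ most expensive agents other than $\mu$, choose $v$ with $p=|P_v|$ smallest. At least $rp$ agents have level $2$ or more, so $rp\le n-2$ and $c_\mu\ge d_\mu\ge n-1+rp$. Since $n+(\alpha-2)(p+1)>0$, we obtain $c_{(r)}/c_\mu\le c_v/d_\mu\le f_r(p)$. Finally, $f_r$ is a ratio of linear functions and is monotone on $[0,\infty)$.
\end{proof}

We have $f_r(0)=2+\frac{\alpha-1}{n-1}$ and $f_1(n-2)=\frac{(1+\alpha)(n-1)}{2n-3}$, which gives the upper bound of Part~1. Under the assumptions of Part~4 we have $\alpha/r\to\infty$ and $f_r(0)=o(\alpha/r)$, and
\begin{equation}
\label{eq:fasym}
f_r(p)=(1+o(1))\frac{\alpha}{2r}\qquad\text{for }p=\frac nr+O(1).
\end{equation}
This gives the upper bound of Part~4.

For Part~2, call $v$ \emph{overburdened} if $c_v>2c_\mu+\alpha-1$. The agent $\mu$ is not overburdened. We first show that $v$ can escape this status whenever a well-connected agent has enough neighbors that $v$ lacks. Graham \etal\ \cite[Lemma~2.3]{Graham} observed that an agent of degree at least $\alpha$ is within distance $3$ of everyone. We need a version of this in which the paths avoid $v$.

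\begin{lemma}
\label{lem:backup}
Let $v\ne w$ be agents with
\[
|\Gamma(w)\setminus\Gamma[v]|>\alpha-1\qquad\text{and}\qquad|\Gamma(w)\setminus\{v\}|\ge\deg\mu-1 .
\]
Then $v$ is not overburdened.
\end{lemma}

\begin{proof}
We claim that every $u\ne v$ is within distance $3$ of $w$ in $G-v$. Suppose that $u$ is not, and let $y\in\Gamma(w)\setminus\Gamma[v]$. A path of length at most $2$ from $u$ to $y$ would avoid $v$, because $y\notin\Gamma[v]$. It would then extend to a walk of length at most $3$ from $u$ to $w$ in $G-v$. Hence $\ell(u,y)\ge3$. By buying an edge to $w$, agent $u$ gets closer to $w$ and to every such $y$. It gains more than $\alpha$, a contradiction.

Now let $v$ deviate to the strategy $\{w\}$, and put $a=|\Gamma(w)\setminus\{v\}|$. By the claim and Fact~\ref{fact:basic},
\begin{align*}
c_v&\le\alpha+1+2a+4(n-2-a)\\
&\le\alpha-1+2\bigl(2(n-1)-\deg\mu\bigr)\le\alpha-1+2c_\mu.\qedhere
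\end{align*}
\end{proof}

Let $Z_v=\Gamma(\mu)\setminus\Gamma[v]$ be the set of neighbors of $\mu$ that $v$ lacks.

\begin{lemma}
\label{lem:one}
Every overburdened agent $v$ has $|Z_v|\le\alpha-1$. At most one overburdened agent $v$ has $|P_v|>\alpha-1$.
\end{lemma}

\begin{proof}
The first statement is Lemma~\ref{lem:backup} with $w=\mu$. For the second, suppose that $v\ne w$ are overburdened, that $|P_v|,|P_w|>\alpha-1$, and that $\ell(\mu,v)\le\ell(\mu,w)$. A member of $P_w$ has a higher level than $v$, so if it were adjacent to $v$ it would have $v$ as a second parent. Thus $P_w\subseteq\Gamma(w)\setminus\Gamma[v]$.

The set $\Gamma(w)\setminus\{v\}$ contains the disjoint sets $P_w$ and $\Gamma(\mu)\setminus(Z_w\cup\{v,w\})$. Since $|P_w|>\alpha-1\ge|Z_w|$, its size is at least
\[
|P_w|+\deg\mu-|Z_w|-2\ge\deg\mu-1 .
\]
By Lemma~\ref{lem:backup}, $v$ is not overburdened, a contradiction.
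\end{proof}

It remains to treat agents for which both sets are small. Such an agent is adjacent to nearly all neighbors of $\mu$, but it may own some of these edges and lose them in the root deviation. We account for this by combining its old and new charges.

\begin{lemma}
\label{lem:small}
If $\alpha>3$, $v\ne\mu$, and $|P_v|,|Z_v|\le\alpha-1$, then
\[
c_v\le2c_\mu+\alpha-1+\frac{\alpha-2}{\alpha-1}\,(\alpha^2-\alpha+2-n).
\]
\end{lemma}

\begin{proof}
Let $\kappa(u)$ and $\kappa'(u)$ be the charges of $u$ before and after the root deviation of $v$. Put $\lambda=1/(\alpha-1)$ and
\[
\phi(u)=\kappa'(u)+\lambda\bigl(\kappa'(u)-\kappa(u)\bigr).
\]
Since $c_v=\sum_u\kappa(u)\le\sum_u\kappa'(u)$, we have $c_v\le\sum_u\phi(u)$.

If $v\in s_\mu$, then $\phi(\mu)=1$. Otherwise $\kappa'(\mu)=\alpha+1$ and $\kappa(\mu)\ge2$, so $\phi(\mu)\le\alpha+2$. In both cases $\phi(\mu)\le2\ell(\mu,v)+\alpha$. Now let $u\notin\{\mu,v\}$ have level $t$.
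\begin{itemize}
\item If $u\in P_v$, then $\phi(u)=\alpha+1\le2t+\alpha-3$.
\item If $v\in s_u$, then $\phi(u)=1\le2t-1$.
\item If $u\in s_v\setminus P_v$, then $\kappa(u)=\alpha+1$ and $\kappa'(u)\le t+1$. Hence $\phi(u)\le t+\lambda(t-1)\le2t-1$.
\item If $u\notin\Gamma[v]$, then $\kappa(u)\ge2$ and $\kappa'(u)\le t+1$. Hence $\phi(u)\le2t-(1-\lambda)(t-1)$. In this case $t=1$ exactly when $u\in Z_v$.
\end{itemize}
Summing, and using $1-\lambda=(\alpha-2)/(\alpha-1)$,
\begin{align*}
c_v&\le2d_\mu+\alpha+(\alpha-3)|P_v|-(1-\lambda)\bigl(n-2-|P_v|-|Z_v|\bigr)\\
&\le2d_\mu+\alpha+(\alpha-3)(\alpha-1)+2(\alpha-2)-(1-\lambda)(n-2)\\
&=2d_\mu+\alpha-1+(1-\lambda)\bigl(\alpha(\alpha-1)-(n-2)\bigr).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the upper bounds in Part 2]
If $\alpha\le3$, then \eqref{eq:root} and $d_\mu\ge n-1+|P_v|$ show that no agent is overburdened. If $\alpha>3$, then by Lemmas~\ref{lem:one} and~\ref{lem:small} all agents but at most one satisfy
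\[
c_v\le2c_\mu+\alpha-1+\max\{0,\ \alpha^2-\alpha+2-n\}.
\]
This is the stated bound. Dividing by $c_\mu\ge n-1$ gives, for all $\alpha\ge1$ and $r\ge2$,
\begin{equation}
\label{eq:general}
\nir_r\le\max\Bigl\{2+\frac{\alpha-1}{n-1},\ 1+\frac{\alpha^2}{n-1}\Bigr\}.
\end{equation}
The first term attains the maximum when $\alpha^2-\alpha+2\le n$.
\end{proof}

In the range of Part~3, inequality~\eqref{eq:general} is too weak by a factor of $2$. The next lemma, proved in Appendix~\ref{app}, recovers this factor.

\begin{lemma}
\label{lem:structure}
Fix $\eps\in(0,1)$ and let $\sqrt n\ll\alpha\ll n$. For large $n$, every equilibrium with $c_\mu\le(2-\eps)n$ has $c_v<(\frac12+\eps)\alpha^2$ for all agents $v$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Part 3]
By Part~2, $c_{(r)}\le2c_\mu+\alpha^2$. If $c_\mu>(2-\eps)n$, this gives $c_{(r)}/c_\mu\le2+\alpha^2/((2-\eps)n)$. Otherwise Lemma~\ref{lem:structure} gives $c_{(r)}/c_\mu\le(\frac12+\eps)\alpha^2/(n-1)$. The bound follows because $\alpha^2/n\to\infty$ and $\eps$ is arbitrary.
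\end{proof}

\subsection{The Undirected Bounded Budget Connections Game}
\label{sec:upper:ubbc}
Number the agents so that $k_1\le\dots\le k_n$, and let
\[
\sigma_j=\sum_{t=1}^j(n-1-t).
\]
This is the number of pairs of agents that meet a given set of $j$ agents and avoid one further given agent. Call an integer $b$ \emph{admissible} if $0\le b\le n-1-k_1$ and
\[
k_{b+1}+k_b+\dots+k_{b+2-j}\le\sigma_j\qquad\text{for }j=1,\dots,b.
\]
Zero is admissible. Let $b^*$ be the largest admissible integer.

\begin{theorem}
\label{thm:ubbc}
Consider the UBBC game.
\begin{enumerate}
\item If all budgets are positive, then $\displaystyle\nir=1+\frac{b^*}{n-1}$.
\item If budgets may be zero, then the largest NIR over all budget vectors that admit a connected equilibrium is $\log_2n-\log_2\log_2n+O(1)$.
\end{enumerate}
\end{theorem}

If the budgets are positive and are either all equal or all at most $(n-1)/2$, then $n-1-k_1$ is admissible. In these cases $\nir=2-k_1/(n-1)$.

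As in \cite{JD}, we start from a swap towards $\mu$. The argument there bounds the cost after the swap by $c_\mu+n-2$ whenever the network stays connected. However, removing an edge can lengthen the paths from $\mu$ without disconnecting anything. We therefore swap only an edge that these paths do not need, and then transfer the bound to the most expensive agent.

\begin{lemma}
\label{lem:swap}
In an equilibrium with arbitrary budgets, let $w$ have level at least $2$ and own an edge to an agent that is not a dependent of $w$. Then $c_w\le c_\mu+n-1-\deg w$.
\end{lemma}

\begin{proof}
Let $w$ replace that edge by an edge to $\mu$. Its degree does not decrease, and by Fact~\ref{fact:rewire} the usage cost of $\mu$ does not increase. Apply Fact~\ref{fact:basic} to the adjacent agents $\mu$ and $w$ in the new network.
\end{proof}

\begin{lemma}
\label{lem:degree}
In an equilibrium with positive budgets and minimum degree $\delta$, every agent $\chi$ satisfies $c_\chi\le\bigl(2-\frac{\delta}{n-1}\bigr)c_\mu$.
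\end{lemma}

\begin{proof}
Put $D=c_\mu/(n-1)\ge1$ and $a=\ell(\mu,\chi)$. We must show that
\[
c_\chi\le c_\mu+D(n-1-\delta)=2c_\mu-\delta D .
\]
If $a\le D$, this follows from Fact~\ref{fact:basic}. So assume $a>D$, and hence $a\ge2$.

Start at $\chi$, and as long as the current agent owns an edge to one of its dependents, move to that dependent. This stops after $h\ge0$ steps, at an agent $w$ of level $a+h$. By Fact~\ref{fact:spend}, $w$ owns an edge, so Lemma~\ref{lem:swap} gives
\begin{equation}
\label{eq:w}
c_w\le c_\mu+n-1-\delta .
\end{equation}
If $h=0$ we are done, so let $h\ge1$. By construction, $\ell(\chi,w)=h$ and every shortest path from $\mu$ to $w$ contains $\chi$.

For an agent $u$, write $x=\ell(\mu,u)$, $y=\ell(w,u)$ and $z=\ell(\chi,u)$, so that $x+y\ge a+h$. We claim that $z\le x+y-1$. At least one of the following cases applies.
\begin{itemize}
\item If $x+y=a+h$, then $u$ lies on a shortest path from $\mu$ to $w$. This path contains $\chi$, so $z\le\max\{a,h\}\le x+y-1$.
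\item If $x\ge h+1$, then $z\le y+h\le x+y-1$.
\item If $y\ge a+1$, then $z\le x+a\le x+y-1$.
\end{itemize}
For a neighbor $u$ of $\chi$ we have the stronger bound $x+y-z\ge a+h-1\ge a$. Summing $x+y-z$ over all $n$ agents therefore gives
\[
c_\mu+c_w-c_\chi\ge n+\delta(a-1).
\]
Together with \eqref{eq:w}, this yields $c_\chi\le2c_\mu-1-\delta a<2c_\mu-\delta D$.
\end{proof}

\begin{proof}[Proof of the upper bound in Part 1]
By Lemma~\ref{lem:degree}, it suffices to show that $b=n-1-\delta$ is admissible. Assume $b\ge1$. Let $v$ have degree $\delta$, and let $B=N\setminus\Gamma[v]$, so that $|B|=b$. By Fact~\ref{fact:spend}, $k_1\le k_v\le n-1-b$. By the same fact, the members of any $X\subseteq B$ spend their budgets on distinct edges, all of which avoid $v$. Hence
\begin{equation}
\label{eq:hall}
\sum_{i\in X}k_i\le\sigma_{|X|}.
\end{equation}
Since $k_v\le n-1-b\le\sigma_j-\sigma_{j-1}$ for $1\le j\le b$, inequality~\eqref{eq:hall} holds for every $X\subseteq B\cup\{v\}$ with $|X|\le b$. Choose $b$ members of $B\cup\{v\}$ other than agent $1$. Their $j$ largest budgets sum to at most $\sigma_j$, and to at least $k_{b+1}+\dots+k_{b+2-j}$. So $b$ is admissible.
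\end{proof}

Both bounds of Part~2 are proved in Appendix~\ref{app}.

\section{NIR Lower Bounds}
\label{sec:lower}
We now construct the equilibria that complete Theorem~\ref{thm:uc} (Section~\ref{sec:lower:uc}) and Part~1 of Theorem~\ref{thm:ubbc} (Section~\ref{sec:lower:ubbc}).

\subsection{The Undirected Connections Game}
\label{sec:lower:uc}
Parts 1 and 2 use the two stars considered in \cite{JD}, both of which are equilibria for all $\alpha\ge1$. If the leaves buy all edges, the center pays $n-1$ and each of the other $n-1$ agents pays $2n-3+\alpha$. So $\nir_r\ge2+\frac{\alpha-1}{n-1}$ for all $r\le n-1$. If the center buys all edges, it pays $(1+\alpha)(n-1)$ and each leaf pays $2n-3$. This completes Parts 1 and~2.

For Part~3 we start from the clique of stars of Albers \etal\ \cite{Albers} (see also \cite[Section~3]{Graham}) and add agents that link to the whole clique. When they make up almost all of the population, the lowest cost is at most $(2+o(1))n$.

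\begin{lemma}
\label{lem:clique}
If $\alpha\ge2$ and $r\ge2$ are integers with $r\alpha\le n$, then
\[
\nir_r\ge\frac{\alpha^2+n-2}{2n+r\alpha}.
\]
\end{lemma}

\begin{proof}
Take a clique of $r$ \emph{hubs}, with each edge bought by one endpoint. Each hub buys edges to $\alpha-1$ leaves of its own and forms a \emph{group} with them. Each of the remaining $n-r\alpha$ agents buys edges to all hubs.

Fix an agent $v$, and let $Q$ be a group that neither contains $v$ nor buys an edge to $v$. If $v$ buys no edge into $Q$, the total charge of $Q$ is at least $2+3(\alpha-1)=3\alpha-1$. If $v$ buys $t\ge1$ edges into $Q$, it is at least $t(\alpha+1)+2(\alpha-t)\ge3\alpha-1$. The current strategy of $v$ attains $3\alpha-1$.

If $v$ is a hub, it must buy its own leaves to keep its cost finite. Every agent not yet considered currently has charge $1$ if it buys an edge to $v$, and charge $2$ otherwise. These charges cannot be lowered, so we have an equilibrium.

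Each hub pays at least $\alpha(\alpha-1)+(n-1)+(r-1)(\alpha-1)\ge\alpha^2+n-2$. Each leaf pays $2n-3+(r-1)(\alpha-1)\le2n+r\alpha$.
\end{proof}

This completes Part~3. It also shows that for integer $\alpha\sim\gamma\sqrt n$ with fixed $\gamma>\sqrt3$, we have $\liminf\nir_2\ge(1+\gamma^2)/2>2$. So the formula for $\nir_r$ in Part~2 does not extend to such prices. Part~4 follows from \eqref{eq:fasym} and the next lemma.

\begin{lemma}
\label{lem:tree}
If $\alpha\ge n$, $3\le r\le n-1$ and $p=\lfloor(n-1)/r\rfloor-1$, then $\nir_r\ge f_r(p)$.
\end{lemma}

\begin{proof}
Take a center $o$ that buys nothing. Each of $r$ hubs buys an edge to $o$ and edges to $p$ leaves of its own. Every remaining agent buys an edge to $o$. Then $c_o=n-1+rp$, and each hub pays $c_o+n+(\alpha-2)(p+1)$. It remains to check that this is an equilibrium. The charges of the center are already as small as possible.

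A neighbor $v$ of $o$ must buy its own leaves, and at least one edge into the component $C$ of $G-v$ that contains $o$. No branch at $o$ contains more than half of the tree $C$, because $r\ge3$. Hence $o$ minimizes the sum of distances within $C$ and is the best target for a single edge. With $t\ge2$ edges into $C$, the distances from $v$ to $C$ sum to at least $2|C|-t$, compared with at most $3|C|-2$ now. The gain is at most $|C|+t-2\le(t-1)n\le(t-1)\alpha$.

A leaf of a hub owns nothing. Its gain from several new edges is at most the sum of their separate gains, since a shortest path from it uses at most one of them (cf.\ \cite{Lenzner}). An edge to $o$ or to a sibling shortens each distance by at most $1$. An edge into another branch shortens only the at most $n/3$ distances into that branch, each by at most $3$. So no edge gains more than $n\le\alpha$.
\end{proof}

\subsection{The Undirected Bounded Budget Connections Game}
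\label{sec:lower:ubbc}
For a constant uniform budget $k$, Johnson and D'Souza already construct equilibria with ratio $2-k/(n-1)$. The next lemma covers all positive budget vectors. Its equilibrium check is that of \cite[Lemma~2.2]{Ehsani}.

\begin{lemma}
\label{lem:hall}
If the budgets are positive and $b$ is admissible, then $\nir\ge1+b/(n-1)$.
\end{lemma}

\begin{proof}
Let $B=\{2,\dots,b+1\}$ and $A=\{b+2,\dots,n\}$. Admissibility gives $|A|\ge k_1\ge1$, and it gives \eqref{eq:hall} for every $X\subseteq B$. By Hall's theorem, each $i\in B$ can buy $k_i$ edges so that none meets agent $1$ and none is bought twice. If $i\in B$ does not buy $\{i,n\}$, replace one of its edges by $\{i,n\}$, which no other member of $B$ can own.

Let agent $1$ buy $k_1$ edges into $A$, one of them to $n$. Let each agent of $A\setminus\{n\}$ buy an edge to $n$. Then, as long as some agent has both unused budget and a non-neighbor, let it buy an edge to that non-neighbor. No edge between $1$ and $B$ is created, since these agents have no budget left.

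At the end, agent $n$ is adjacent to everyone, so $c_i=2(n-1)-\deg i$ for all $i$. No edge is bought twice, and each agent either is adjacent to everyone or has spent its budget. Thus no agent can increase its degree, and by Fact~\ref{fact:basic} none can lower its cost. Finally, $c_1\ge n-1+b$ and $c_n=n-1$.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:con}
The NIR of the UC game grows linearly with the edge price. For $1\le\alpha\le\sqrt n$, this growth describes at most one agent in each equilibrium. The costs of all the others lie within a factor $2+o(1)$ of each other, just as in the UBBC game with positive budgets. The two games differ in why the factor $2$ can fail for many agents. In the UC game, high prices let several agents each support many leaves. In the UBBC game, zero budgets let agents remain at the bottom of a deep tree.

Several cases of the UC game remain open. For integer $\alpha\sim\gamma\sqrt n$ with fixed $\gamma>1$, Lemma~\ref{lem:clique} and \eqref{eq:general} only place $\nir_2$ between $\max\{2,(1+\gamma^2)/2\}$ and $1+\gamma^2$, up to $o(1)$. The equilibria of Lemma~\ref{lem:clique} rely on exact ties, and we do not know whether Part~3 of Theorem~\ref{thm:uc} is tight for non-integer prices. Integrality is known to matter for the Price of Anarchy \cite{Graham}. We have also not determined the asymptotics of $\nir_2$ for $\alpha=\Omega(n)$, or those of $\nir_r$ for $\sqrt n\ll\alpha<n$ and $r=\Omega(n/\alpha)$.

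\appendix
\section{Omitted Proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $n$ be large, and suppose that an equilibrium has $c_\mu\le(2-\eps)n$ and $c_v\ge(\frac12+\eps)\alpha^2$. Then $v\ne\mu$. We will show that $\mu$ must buy at least $\alpha/3$ edges. Throughout we use $\alpha=o(n)$ and $n/\alpha=o(\alpha)$. Call an agent \emph{large} if its degree is at least $\alpha/3$, and a \emph{source} if it owns all edges incident with it.

\medskip\noindent\emph{Step 1: there are few edges.}
By Fact~\ref{fact:basic}, $\deg\mu\ge\eps n-2$. An agent at distance at least $4$ from $\mu$ would gain at least $\deg\mu>\alpha$ from an edge to $\mu$. So the diameter is at most $6$. Similarly, if $y\ne\mu$ is adjacent to a leaf, then
\begin{equation}
\label{eq:leaf}
|\Gamma(\mu)\setminus\Gamma[y]|\le\alpha,
\end{equation}
since an edge to $\mu$ would bring the leaf closer to all of this set. In particular, $y$ is large.

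The following count is in the style of \cite{Fab}. Let $u$ own a non-bridge $\{u,y\}$, and let $T$ be the set of agents to which every shortest path from $u$ starts with this edge. Some other edge joins an agent $a\in T$ to an agent $a'\notin T$. Going from $u$ to $a'$, then to $a$, and then to $y$ shows that $u$ and $y$ are within distance $6+1+5=12$ without the edge $\{u,y\}$. Deleting it thus raises $d_u$ by at most $11|T|$, so $|T|\ge\alpha/11$. The sets $T$ for different edges at $u$ are disjoint. Hence each agent owns at most $11n/\alpha$ non-bridges. There are at most $n+11n^2/\alpha$ edges in all, and so only $o(n)$ agents are large.

\medskip\noindent\emph{Step 2: $v$ is adjacent to at least $\alpha/2$ leaves and is within distance $2$ of everyone.}
Since $d_v\le6n$, agent $v$ owns at least $(\frac12+\eps)\alpha-17n/\alpha\ge\alpha/2+1$ bridges. All but at most one of them cut off at most $n/2$ agents from $v$. Each such part is a single leaf, since otherwise it contains a non-neighbor of $v$, which would gain at least $n/2$ from an edge to $v$. An agent at distance at least $3$ from $v$ would now gain at least $2(\alpha/2+1)>\alpha$ from an edge to $v$, so there is none.

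Let $R=N\setminus\Gamma[v]$. Every member of $R$ has a neighbor in $\Gamma(v)$. Moreover, any bridge not incident with $v$ cuts off from $v$ a single leaf, which lies in $R$.

\medskip\noindent\emph{Step 3: if $u\ne v$ owns a non-bridge $\{u,y\}$ with $y\ne v$, then $|\Gamma(y)\cap R|\ge\alpha/3$.}
Let $u$ drop this edge, and buy an edge to $v$ if it is not yet adjacent to $v$. It either saves $\alpha$, or spends the same as before and gets closer to at least $\alpha/2$ leaves of $v$. Afterwards $u$ is within distance $2$ of all of $\Gamma(v)$, and within distance $3$ of every former non-neighbor in $R$. So the only distances that can grow are the distance to $y$, by at most $11$, and the distances to $\Gamma(y)\cap R$, by at most $1$ each. Therefore $|\Gamma(y)\cap R|\ge\alpha/2-11\ge\alpha/3$.

\medskip\noindent\emph{Step 4: many common neighbors of $\mu$ and $v$ are sources.}
By \eqref{eq:leaf} applied to $v$, there are $\Omega(n)$ common neighbors. Their edges to $v$ lie on $4$-cycles, so $v$ owns only $o(n)$ of these edges. Let $Y$ be the set of common neighbors that are not large and not in $s_v$. Then $|Y|=\Omega(n)$.

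Let $y\in Y$. It is adjacent to no leaf by Step~1, so no edge at $y$ is a bridge by Step~2. By Step~3 and the choice of $Y$, nobody buys an edge to $y$, so $y$ is a source. All neighbors of $y$ are large, by Step~2 for $v$ and by Step~3 for the others.

\medskip\noindent\emph{Step 5: no member of $R$ is a source.}
Suppose that $u\in R$ is a source. We compare three deviations, in two of which one agent copies the neighborhood of another (a move that also appears in \cite{Alimi}).

First, no shortest path from $v$ to another agent passes through $u$. The deviation of $u$ to $\{v\}$ therefore gives
\begin{equation}
\label{eq:dev1}
c_u\le\alpha+(n-1)+(d_v-2).
\end{equation}

Second, root $G$ at $u$ for the moment. Dependents of members of $Y$ are large, and there are only $o(n)$ large agents. So some $y\in Y$ has no dependent, and $u$ has shortest paths avoiding $y$ to all other agents. The sources $u$ and $y$ are not adjacent. If $y$ deviates to $s_u=\Gamma(u)$, its distance to each $x\notin\{u,y\}$ becomes at most $\ell(u,x)$, and its distance to $u$ becomes $2\le\ell(u,y)$. Hence
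\begin{equation}
\label{eq:dev2}
c_y\le c_u .
\end{equation}

Third, let $z$ be a leaf adjacent to $v$, so that $d_z=d_v+n-2$. Suppose that $z$ adds the $|s_y|-1$ edges to $\Gamma(y)\setminus\{v\}$. Its distance to each $x\notin\{y,z\}$ becomes at most $\ell(y,x)$, and its distance to $y$ is $2=\ell(y,z)$. So its usage cost becomes at most $d_y$, and
\begin{equation}
\label{eq:dev3}
d_v+n-2\le d_y+\alpha(|s_y|-1)=c_y-\alpha .
\end{equation}
Inequalities \eqref{eq:dev1} and \eqref{eq:dev2} give $c_y-\alpha\le d_v+n-3$, contradicting \eqref{eq:dev3}.

\medskip\noindent\emph{Step 6: every member of $R$ is a leaf.}
Let $X$ be the set of non-leaves in $R$. A leaf in $R$ has its only neighbor in $\Gamma(v)$, so it is not adjacent to $X$. By Step~2, no edge at a member of $X$ is a bridge. By Step~5, some agent, necessarily different from $v$, buys an edge to each $x\in X$. By Step~3, $x$ has at least $\alpha/3$ neighbors in $R$, and they all lie in $X$. If $X$ were nonempty, one of its members would therefore own at least $\alpha/6>11n/\alpha$ non-bridges, contrary to Step~1.

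\medskip
To finish, take $y\in Y$. It owns the non-bridge $\{y,\mu\}$, so $\mu$ has at least $\alpha/3$ neighbors in $R$. These are leaves and are not sources, so $\mu$ buys all of their edges. Thus $c_\mu\ge\alpha^2/3>2n$, a contradiction.
\end{proof}

The last proof combines Lemma~\ref{lem:swap} with the doubling argument that Ehsani \etal\ \cite[Theorem~3.3]{Ehsani} use for equilibrium trees.

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:ubbc}]
Let $n$ be large, and put $L=\log_2n$ and $t_0=L-\log_2L$.

\medskip\noindent\emph{Upper bound.}
Fix an equilibrium and let $D=c_\mu/(n-1)\ge1$. If $w$ satisfies the assumptions of Lemma~\ref{lem:swap}, the triangle inequality gives $n\,\ell(\mu,w)\le c_\mu+c_w\le2c_\mu+n$. So $w$ has level at most $2D+1$.

Put $m=\lfloor2D\rfloor+3\le5D$. An edge with an endpoint of level at least $m$ has both endpoints at levels greater than $2D+1$. Such an edge therefore leads from its owner to a dependent of the owner. Consequently, an agent $x$ of level at least $m$ and its descendants induce a tree $T_x$. This tree is attached to the rest of $G$ by a single edge, which only the parent of $x$ owns. Moving this edge to a child $y$ of $x$ changes the owner's cost by $|T_x|-2|T_y|$. Hence $|T_x|\ge2|T_y|$.

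Let a most expensive agent $\chi$ have level $m+t$. By Fact~\ref{fact:basic},
\[
\frac{c_\chi}{c_\mu}\le1+\frac{m+t}{D}\le6+\frac tD .
\]
If $t\le t_0$, this is at most $t_0+6$. Otherwise write $t=t_0+\theta$ with $\theta>0$. The ancestor $x$ of $\chi$ at level $m$ has $|T_x|\ge2^t$, so $D\ge1+2^t/n=1+2^\theta/L$. Since $\theta\le\frac23\,2^\theta$ and $t_0/L\ge\frac23$, we have $t\le t_0(1+2^\theta/L)\le t_0D$. The ratio is again at most $t_0+6$.

\medskip\noindent\emph{Lower bound.}
Let $H_0$ be a single vertex. Obtain $H_i$ by joining a new root to the root of $H_{i-1}$ and to $2^{i-1}-1$ new leaves, so that $|H_i|=2^i$. Put $t=\lfloor t_0\rfloor$, and join a root $o$ to the root of $H_t$ and to $n-1-2^t$ leaves. Give each agent a budget equal to its number of children, and let it buy the edges to them.

To keep its cost finite, an agent must buy exactly one edge into the subtree of each child. No branch at the root of $H_i$ contains more than half of $H_i$, so this root minimizes the sum of distances within $H_i$. Hence the profile is an equilibrium.

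The cost of $o$ is the sum of the sizes of the subtrees rooted at the other agents, which is at most $n+2^{t+1}\le n(1+2/L)$. The vertex $H_0$ pays at least $t(n-2^t)\ge tn(1-1/L)$. The ratio is at least $t(1-3/L)\ge t_0-4$.
\end{proof}

\end{document}
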